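# The Price of Ignoring Causality in Multi-Objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective causal Bayesian optimization (MO-CBO) seeks the Pareto front of all interventions in a known causal graph. Practical methods search fewer interventions: the non-causal baseline fixes every treatment, and causal methods keep a short list of intervention sets. Both can miss parts of the front, even without confounding. We ask by what factor they can miss it, and call this factor the *price* of the search space. For every graph, we determine the exact price of the baseline and of the smallest search space whose price is finite. The answers are expressed through the threshold of the variable Lovász local lemma on hypergraphs read from the causal graph. We then find the worst case. If there are $m$ targets and no cause influences more than $L\ge2$ of them, the largest finite price is $(1+o(1))\,m/\ln(m/L)$, provided $m/L$ exceeds every power of $\ln m$. The proof gives an asymptotically sharp improvement of the union bound for arbitrary events in which each underlying variable is read at most $L$ times.

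## 1 Introduction

A decision maker with several objectives must choose which variables to control and which to leave alone. Controlling more can look harmless: without confounding, any value that a variable takes naturally could be imposed instead. This reasoning is correct for one objective and fails for two. Let a dose $X$ be naturally uniform on $[0,1]$, and let the losses be

$$Y_1=1-X^2,\qquad Y_2=1-(1-X)^2 .$$

Leaving $X$ alone gives expected losses $(2/3,2/3)$. Every fixed dose makes one loss at least $3/4$.

Bhatija et al. (2025) introduced MO-CBO and compared it with multi-objective Bayesian optimization (MOBO), which intervenes on all treatments. They conclude that both can recover the causal Pareto front when no target is confounded with its ancestors. The example shows that this conclusion, and their Propositions 4.4 and 4.10, do not hold in general. It also raises a quantitative question: *given only the graph, how far from the causal Pareto front can these methods end up?* Our contributions are as follows.

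1. For any two intervention sets, we find the exact worst-case factor lost by optimizing over one instead of the other. It is infinite or the reciprocal of a local lemma threshold (Theorem 3.4).
2. We deduce the exact price of MOBO and of the smallest search space of finite price (Corollary 4.1, Theorem 4.3). We also obtain a guarantee for the search space of Bhatija et al. (Proposition 4.4).
3. We prove that $m$ events of probability below $(\ln(m/L)-O(\ln\ln m))/m$ can always be avoided together if each underlying variable affects at most $L$ of them. This determines the worst-case price, including its leading constant (Theorem 4.5, Corollary 4.6).

### 1.1 Related Work

Causal Bayesian optimization (Aglietti et al., 2020) uses the search space reduction of Lee and Bareinboim (2018), which is lossless for one target. Bhatija et al. (2025) extend it to several targets. The closest later work is by Elahi et al. (2026). They show that this extension keeps unnecessary sets, and they characterize the sets needed when interventions may be *randomized*. We keep the deterministic interventions of MO-CBO. To our knowledge, the loss from restricting them has not been quantified before.

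We measure loss by the multiplicative approximation of Pareto fronts (Papadimitriou and Yannakakis, 2000; Zitzler et al., 2003). A factor $m$ is familiar from weighted-sum scalarization (Bazgan et al., 2022). Rounding with the local lemma is also well established (Srinivasan, 2006). Here the local lemma gives the exact answer on every graph.

Shearer (1985) found the optimal local lemma in terms of the dependency graph. It can be improved for events generated by independent variables (Kolipaka and Szegedy, 2011; He et al., 2017, 2021), and our threshold is the one studied by He et al. (2017). In Theorem 4.5 the dependency graph may be complete, in which case Shearer's condition is only the union bound. The inequalities of Finner (1992) and Gavinsky et al. (2015) use the same hypothesis as that theorem, but bound the probability of avoiding all events from above. Kahn et al. (2011) prove a related obstruction to nearly exact covers by subcubes.

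## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and compare vectors coordinatewise.

### 2.1 Causality

**Graphs.** The causal graph $\mathcal G$ is a finite directed acyclic graph. Its endogenous vertices are treatments $\mathbf X$, non-manipulative variables $\mathbf C$ and targets $Y_1,\dots,Y_m$. Its exogenous vertices $\mathbf U$ are drawn explicitly, as roots. Every endogenous vertex has a private exogenous parent, and unobserved confounders may have any number of children.

**Models.** A structural causal model (SCM) makes the exogenous variables independent and each endogenous variable a real measurable function of its parents. Targets are losses in $[0,1]$. Each treatment $X$ has a nondegenerate interval $\mathcal D(X)$ of feasible values, and its structural equation takes values in $\mathcal D(X)$.

**Interventions.** For $\mathbf S\subseteq\mathbf X$ and $\mathbf s\in\mathcal D(\mathbf S)$, the vector $\boldsymbol\mu(\mathbf S,\mathbf s)$ has coordinates $\mu_i(\mathbf S,\mathbf s)=\mathbb E[Y_i\mid \mathrm{do}(\mathbf S=\mathbf s)]$. Minimizing $\boldsymbol\mu(\mathbf S,\cdot)$ is the *local problem* of $\mathbf S$. The *causal Pareto front* consists of the non-dominated vectors over all local problems.

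### 2.2 The Local Lemma

A hypergraph $\mathcal H$ is a finite family of nonempty subsets of $[m]$, with repetitions allowed. A *system* on $\mathcal H$ consists of independent finite-valued variables $(\xi_K)_{K\in\mathcal H}$ and events $B_1,\dots,B_m$, where $B_i$ is determined by the $\xi_K$ with $i\in K$. We say that $B_i$ *reads* these variables. The system is a *cover* if every joint value lies in some $B_i$.

**Definition 2.1 (Threshold).** $\tau(\mathcal H)$ is the infimum of $\max_iP(B_i)$ over all covers on $\mathcal H$.

Clearly $1/m\le\tau(\mathcal H)\le1$. We use four known facts.

- **(F1)** Allowing arbitrary random variables does not change $\tau$. Indeed, the mean of the bounded map $x\mapsto(P(B_i\mid\xi_K=x))_i$ lies in the convex hull of its range. So each $\xi_K$ in turn can be given finite support without changing any $P(B_i)$.
- **(F2)** If each hyperedge of $\mathcal H$ lies in a hyperedge of $\mathcal H'$, then $\tau(\mathcal H')\le\tau(\mathcal H)$. This follows by bundling variables.
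- **(F3)** Join two indices if they share a hyperedge. If this *dependency graph* has maximum degree $\Delta$, then $\tau\ge1/(e(\Delta+1))$ (Erdős and Lovász, 1975; Spencer, 1977).
- **(F4)** If the dependency graph is a tree, then $\tau$ is the least positive root of $\sum_I(-p)^{|I|}$, summed over its independent sets (Shearer, 1985; He et al., 2017, Theorem 6). Only the examples use this fact.

## 3 The Price of a Search Space

A *search space* $\mathcal S$ is a nonempty family of subsets of $\mathbf X$. MOBO uses $\mathcal S=\{\mathbf X\}$.

**Definition 3.1 (Price).** Let $\rho(\mathcal S\mid\mathbf S)$ be the infimum of all $\alpha\ge1$ with the following property: for every SCM on $\mathcal G$ and every $\mathbf s\in\mathcal D(\mathbf S)$, there are $\mathbf T\in\mathcal S$ and $\mathbf t\in\mathcal D(\mathbf T)$ such that

$$\boldsymbol\mu(\mathbf T,\mathbf t)\le\alpha\,\boldsymbol\mu(\mathbf S,\mathbf s).$$

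It is $\infty$ if no such $\alpha$ exists. The *price* of $\mathcal S$ is $\rho(\mathcal S)=\max_{\mathbf S\subseteq\mathbf X}\rho(\mathcal S\mid\mathbf S)$.

The price is the loss that can remain after every local problem in $\mathcal S$ has been solved exactly.

### 3.1 Comparison of Local Problems

For $\mathbf T\subseteq\mathbf X$, the *region* $\mathbf R_i(\mathbf T)$ consists of the endogenous vertices with a directed path to $Y_i$ that contains no vertex of $\mathbf T$. It includes $Y_i$. Let $\mathbf T_i$ be the set of members of $\mathbf T$ with a child in $\mathbf R_i(\mathbf T)$. An exogenous variable *reaches $X$ avoiding $\mathbf S$* if it has a directed path to $X$ on which no vertex, including $X$, lies in $\mathbf S$.

**Definition 3.2 (Admissible set).** $\mathbf T$ is *admissible for* $\mathbf S$ if the following hold for every $i$:

- **(A1)** $\mathbf R_i(\mathbf T)\cap\mathbf S=\varnothing$.
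- **(A2)** No exogenous variable with a child in $\mathbf R_i(\mathbf T)$ reaches a member of $\mathbf T_i$ avoiding $\mathbf S$.

**Definition 3.3 (Conflict hypergraph).** For $U\in\mathbf U$, form the bipartite graph $\Gamma_U$ whose edges are the pairs $(X,i)$ such that $X\in\mathbf T_i$ and $U$ reaches $X$ avoiding $\mathbf S$. Omit isolated vertices. The indices in each connected component of $\Gamma_U$ form a hyperedge *belonging to* $U$. The *conflict hypergraph* $\mathcal H(\mathbf S,\mathbf T)$ consists of these hyperedges, over all $U$.

Components matter because an intervention can imitate different values of the same cause in different components.

**Theorem 3.4.** *Let $\mathcal S$ be a search space and $\mathbf S\subseteq\mathbf X$.*

1. *If no member of $\mathcal S$ is admissible for $\mathbf S$, then $\rho(\mathcal S\mid\mathbf S)=\infty$.*
2. *If $\mathbf T\in\mathcal S$ is admissible for $\mathbf S$, then*
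$$\rho(\mathcal S\mid\mathbf S)\le\frac1{\tau(\mathcal H(\mathbf S,\mathbf T))},$$
*with equality if $\mathbf T$ is the only admissible member.*

We prove the upper bound here and the lower bounds in Appendix A. The copying of exogenous variables below resembles the inflation technique of Wolfe et al. (2019).

*Proof of the upper bound.* Fix an SCM and $\mathbf s$. Write $\mu_i=\mu_i(\mathbf S,\mathbf s)$ and $\tau=\tau(\mathcal H(\mathbf S,\mathbf T))$.

The equations of $\mathbf R_i(\mathbf T)$ express $Y_i$ through $\mathbf T_i$ and the exogenous parents of that region. Hence $\mu_i(\mathbf T,\mathbf t)=f_i(\mathbf t[\mathbf T_i])$ for some function $f_i\ge0$. Under $\mathrm{do}(\mathbf S=\mathbf s)$, a treatment $X$ equals $g_X(\mathbf U)$, where $g_X$ depends only on the variables that reach $X$ avoiding $\mathbf S$. By (A1), the equations of the region remain in force. By (A2), its exogenous parents are independent of $(g_X(\mathbf U))_{X\in\mathbf T_i}$. Therefore

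$$\mu_i=\mathbb E\,f_i\big((g_X(\mathbf U))_{X\in\mathbf T_i}\big).\tag{1}$$

For each hyperedge $K$ belonging to $U$, let $\xi_K$ be an independent copy of $U$. For $X\in\bigcup_i\mathbf T_i$, define $\tilde t_X$ by evaluating $g_X$ with each $U$ replaced by the copy for the component of $X$ in $\Gamma_U$. Give the other members of $\mathbf T$ fixed feasible values.

All members of $\mathbf T_i$ that appear in $\Gamma_U$ lie in the component of $i$, so they use the same copy of $U$. Thus $\tilde{\mathbf t}[\mathbf T_i]$ has the law appearing in (1), and it reads only the $\xi_K$ with $i\in K$. Put

$$B_i=\{f_i(\tilde{\mathbf t}[\mathbf T_i])>\mu_i/\tau\}.$$

If $P(B_i)>0$, then (1) gives $\mu_i>P(B_i)\mu_i/\tau$. So $P(B_i)<\tau$ in all cases. By (F1), these events are not a cover. A point outside all of them yields $\mathbf t$ with $\boldsymbol\mu(\mathbf T,\mathbf t)\le\boldsymbol\mu(\mathbf S,\mathbf s)/\tau$. ∎

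## 4 Pricing MO-CBO Methods

The proofs for Sections 4.1 and 4.2 are in Appendix B, and those for Section 4.3 are in Appendix C.

### 4.1 The Non-Causal Baseline

**Corollary 4.1.** *The price of MOBO is $1/\tau(\mathcal H(\varnothing,\mathbf X))$ if $\mathbf X$ is admissible for $\varnothing$, and is infinite otherwise.*

The next bounds determine this price within a logarithmic factor in polynomial time.

**Proposition 4.2.** *Let $\Delta$ be the maximum degree of the dependency graph of $\mathcal H$. For every hyperedge $K$,*
$$|K|\le1/\tau(\mathcal H)\le\min\{m,\ e(\Delta+1)\}.$$
*If $\Delta\ge3$, then also $1/\tau(\mathcal H)\ge\Delta/\ln\Delta$.*

Call $\mathcal G$ *plain* if $\mathbf C=\varnothing$ and no target has a child or shares an exogenous parent with another variable. In a plain graph $\mathbf X$ is admissible for every set. The price of MOBO is then $1$ if no treatment is a parent of two targets, and at least $2$ otherwise. Every hypergraph arises from a plain graph: take one treatment for each hyperedge, with only private noise as its parent and the corresponding targets as its children.

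### 4.2 Reduced Search Spaces

Call two intervention sets *equivalent* if they have the same regions. They then have the same sets $\mathbf T_i$ and the same attainable outcomes.

**Theorem 4.3.** *For every $\mathbf S$ there is a largest set $\widehat{\mathbf S}$ admissible for $\mathbf S$, computable in polynomial time. Let $\mathbb T=\{\widehat{\mathbf S}:\mathbf S\subseteq\mathbf X\}$. A search space has finite price if and only if it contains a set equivalent to each member of $\mathbb T$. Moreover,*
$$\rho(\mathbb T)=\max_{\mathbf S\subseteq\mathbf X}\frac1{\tau(\mathcal H(\mathbf S,\widehat{\mathbf S}))}\le m,$$
*and no search space has a larger finite price.*

The family $\mathbb T$ is the counterpart, in our setting, of the family that Elahi et al. (2026) obtain for randomized interventions. By (1), a lottery over values of $\widehat{\mathbf S}$ reproduces every outcome of $\mathbf S$, and our procedure for computing $\widehat{\mathbf S}$ parallels their algorithm. The contribution of Theorem 4.3 is the exact loss when lotteries are unavailable.

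Bhatija et al. use a different family. Assume $\mathbf C=\varnothing$, delete all edges into $\mathbf S$, and restrict to the targets and their ancestors. Let $\mathbf M$ be the smallest endogenous set that contains the targets and is closed under taking descendants and under sharing an exogenous parent. The *interventional border* of $\mathbf S$ is the set of endogenous parents of $\mathbf M$ outside $\mathbf M$. Their search space consists of all these borders.

**Proposition 4.4.** *The interventional border of $\mathbf S$ is admissible for $\mathbf S$. Hence the family of borders has price at most $\rho(\mathbb T)$. In a plain graph, this family, $\mathbb T$ and MOBO have the same price.*

### 4.3 The Worst Case

One treatment that is a parent of all targets of a plain graph gives price $m$. Suppose instead that every cause influences few targets. Every *pair* of targets may still share a cause, so Proposition 4.2 gives no upper bound below $m$. The following theorem does. It makes no assumption on the number of variables an event reads, or on how the hyperedges intersect.

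**Theorem 4.5.** *Let $m\ge3$ and $L\ge1$. If every hyperedge of $\mathcal H$ has at most $L$ elements, then*
$$\tau(\mathcal H)\ \ge\ \frac{\ln(m/L)-13\ln\ln m-19}{m}.$$

**Corollary 4.6.** *For $2\le L\le m$, let $\rho^*(m,L)$ be the supremum of the finite prices of search spaces, over all graphs with $m$ targets in which no exogenous variable is an ancestor of more than $L$ targets. Then*
$$\rho^*(m,L)=(1+o(1))\,\frac{m}{\ln(m/L)}\qquad\text{as }\ \frac{\ln(m/L)}{\ln\ln m}\to\infty .$$
*MOBO attains this asymptotic value on plain graphs.*

## 5 Examples

### 5.1 Plain Graphs

The *chain* has edges $X_k\to Y_k$ and $X_k\to Y_{k+1}$ for $1\le k<m$.

| Graph | Price of MOBO |
|---|---|
| Chain | $4\cos^2\frac{\pi}{m+2}$ |
| Chain with a common parent of $X_1,X_3,X_5,\dots$ | $4\cos^2\frac{\pi}{m+2}$ |
| Chain with the edges $X_k\to X_{k+1}$ | $m$ |
| One independent treatment for each set of $L$ targets, with $L$ as in Corollary 4.6 | $(1+o(1))\,m/\ln(m/L)$ |

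In the first row the conflict hypergraph is a path. The polynomials in (F4) satisfy $Q_m=Q_{m-1}-pQ_{m-2}$ with $Q_{-1}=Q_0=1$, and the least root is $1/(4\cos^2\frac\pi{m+2})$. In the second row the new parent influences every target when $m$ is even, but it only repeats existing hyperedges. In the third row all degrees are bounded, yet the noise of $X_1$ produces the hyperedge $[m]$. The last row follows from Theorem 4.5, (F2) and the cover in the proof of Corollary 4.6.

### 5.2 A Confounded Graph

The SYNTHETIC-2 graph of Bhatija et al. has edges $X_4\to X_1\to Y_1\leftarrow X_2\to Y_2\leftarrow X_3$ and a confounder of $X_4$ and $Y_1$. The confounder violates (A2) for $\mathbf T=\mathbf X$ and $\mathbf S=\varnothing$, so MOBO has infinite price. Up to equivalence, $\mathbb T$ is their search space $\{\{X_2,X_3\},\{X_1,X_2,X_3\}\}$. The noise of $X_2$ gives the hyperedge $\{1,2\}$, so this search space has price exactly $2$.

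## 6 Conclusion

Fixing a treatment removes natural randomness that can balance competing targets. We showed that the resulting loss is governed exactly by a local lemma threshold, and we determined its worst case when each cause has limited influence.

These results are worst-case statements about deterministic interventions, and a particular SCM may lose much less. The constants in Theorem 4.5 are not optimized, so Proposition 4.2 is the useful bound for moderate $m$. For search spaces with several admissible members for the same set, we obtain only an upper bound. This includes the family of borders in general confounded graphs, whose exact price remains open.

## Impact Statement

This work is theoretical. It identifies trade-offs that common optimization methods can overlook.

## A Comparison of Local Problems

We prove both lower bounds of Theorem 3.4 with one construction. As in Lee and Bareinboim (2018), a single variable carries several signals.

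*Proof.* If $\mathbf T$ is the only admissible member of $\mathcal S$, take a cover $(\xi_K),(B_i)$ on $\mathcal H(\mathbf S,\mathbf T)$ and put $p=\max_iP(B_i)$. If no member is admissible, use no variables $\xi_K$ and put $B_i=\varnothing$ and $p=0$. Fix $0<\eta<1/2$.

**The model.** Each exogenous $U$ consists of the $\xi_K$ belonging to it and an independent uniform label with $\lceil1/\eta\rceil$ values. So no value of $U$ has probability above $\eta$. We regard each $B_i$ as a set of exogenous configurations.

We first give the endogenous variables symbolic values. The equation of each variable outputs the tuple of its parents' symbols. Each member of $\mathbf S$ has one more symbol, $*$, which its equation never outputs. Let $\mathbf s=(*,\dots,*)$. All symbol sets are finite.

Suppose a directed path has no intervened vertex after its first. Then the symbol of its last vertex *records* that of its first: the latter is obtained by a sequence of coordinate projections that depends only on the path.

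Call a symbol of $Y_i$ *good* if $Y_i$ takes it under $\mathrm{do}(\mathbf S=\mathbf s)$ for some exogenous configuration $\mathbf u\notin B_i$. Now encode the symbols of each variable injectively as reals, inside $\mathcal D(X)$ for a treatment $X$. For a target, put good symbols in $[0,\eta]$ and all others in $[1-\eta,1]$. Children read a real that is not a code as a fixed default symbol, so every intervention acts as a symbolic one. By construction,

$$\mu_i(\mathbf S,\mathbf s)\le p+\eta\qquad\text{for all }i.$$

We show that every intervention in $\mathcal S$ has some expected loss of at least $(1-\eta)^2$.

**(Case 1: $\mathbf Q\in\mathcal S$ violates (A1) at $i$.)** Take a path from $\mathbf S$ to $Y_i$ inside $\mathbf R_i(\mathbf Q)$, and let $V$ be its last vertex in $\mathbf S$. Along the rest of this path, $Y_i$ records $V=*$ under $\mathrm{do}(\mathbf S=\mathbf s)$. It records $V\ne*$ under every intervention on $\mathbf Q$. So $Y_i$ is never good, and $\mu_i(\mathbf Q,\mathbf q)\ge1-\eta$.

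**(Case 2: $\mathbf Q\in\mathcal S$ satisfies (A1) but violates (A2) at $i$.)** Let $U$ and $X\in\mathbf Q_i$ witness the violation. Under both interventions, $Y_i$ records $U$ and $X$ along paths through $\mathbf R_i(\mathbf Q)$. Under $\mathrm{do}(\mathbf S=\mathbf s)$, the variable $X$ also records $U$. Hence, within a good symbol, the recorded value of $X$ determines that of $U$. Once $X$ is fixed, $Y_i$ can therefore be good for at most one value of $U$. This gives $\mu_i(\mathbf Q,\mathbf q)\ge(1-\eta)^2$.

**(Case 3: the admissible set $\mathbf T$.)** Fix $\mathbf t$, and suppose that each $Y_i$ is good for some exogenous configuration under $\mathrm{do}(\mathbf T=\mathbf t)$. By (A1), $Y_i$ records $\mathbf T_i$ under both interventions. So for each $i$ there is $\mathbf u^i\notin B_i$ with

$$g_X(\mathbf u^i)=t_X\qquad\text{for all }X\in\mathbf T_i,$$

where $g_X$ denotes the symbol of $X$ under $\mathrm{do}(\mathbf S=\mathbf s)$.

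If $i$ and $j$ have a common neighbor $X$ in $\Gamma_U$, then $g_X(\mathbf u^i)=g_X(\mathbf u^j)$. Since $g_X$ records $U$, the two configurations agree on $U$. By connectivity, all $\mathbf u^i$ with $i\in K$ agree on $\xi_K$, for each hyperedge $K$. These common values form a point outside every $B_i$, which contradicts the choice of a cover. Hence some $Y_i$ is never good, and $\mu_i(\mathbf T,\mathbf t)\ge1-\eta$.

It follows that $\rho(\mathcal S\mid\mathbf S)\ge(1-\eta)^2/(p+\eta)$. Let $\eta\to0$ and, in the admissible case, take the infimum of $p$ over covers. ∎

## B Pricing MO-CBO Methods

### B.1 The Non-Causal Baseline

*Proof of Corollary 4.1.* Theorem 3.4 gives the stated value for $\rho(\{\mathbf X\}\mid\varnothing)$. Suppose it is finite, and let $\mathbf S$ be arbitrary. Condition (A1) always holds for $\mathbf T=\mathbf X$, and a path avoiding $\mathbf S$ also avoids $\varnothing$. So $\mathbf X$ is admissible for $\mathbf S$, and each hyperedge of $\mathcal H(\mathbf S,\mathbf X)$ lies in one of $\mathcal H(\varnothing,\mathbf X)$. By (F2), the maximum over $\mathbf S$ is attained at $\varnothing$. ∎

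*Proof of Proposition 4.2.* The upper bounds are the union bound and (F3). If $\xi_K$ names a uniform member of $K$, the events "$i$ is named" form a cover. Thus $\tau\le1/|K|$.

Now let $i$ have $\Delta\ge3$ neighbors, and put $p=\ln\Delta/\Delta$. Assign each neighbor to one hyperedge that it shares with $i$, and let $n_K$ count those assigned to $K$. If some $n_Kp>1$, then $\tau\le1/|K|<p$. Otherwise, let $\xi_K$ name each assigned neighbor with probability $p$, and nobody with the remaining probability. For a neighbor $j$, let $B_j$ say that $j$ is named. Let $B_i$ say that nobody is named, and let the other events be empty. This is a cover, and $P(B_i)=\prod_K(1-n_Kp)\le1/\Delta\le p$. ∎

### B.2 Reduced Search Spaces

Every set is admissible for itself. Admissibility is also transitive, because Theorem 3.4 identifies it with a finite approximation factor, and such factors multiply.

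**Lemma B.1.** *If $\mathbf T$ and $\mathbf T'$ are admissible for $\mathbf S$, then $\mathbf Q=\mathbf T\cup\mathbf T'$ is admissible for $\mathbf T$, and hence for $\mathbf S$.*

*Proof.* We have $\mathbf R_i(\mathbf Q)\subseteq\mathbf R_i(\mathbf T)\cap\mathbf R_i(\mathbf T')$, which gives (A1). Suppose that $U$ has a child in $\mathbf R_i(\mathbf Q)$ and reaches some $X\in\mathbf Q_i$ avoiding $\mathbf T$. Then $X\notin\mathbf T$, so $X\in\mathbf T'_i$. Since $X$ has a child in $\mathbf R_i(\mathbf T)$, every endogenous vertex of the path lies in $\mathbf R_i(\mathbf T)$. The path therefore avoids $\mathbf S$. This contradicts (A2) for $\mathbf T'$ and $\mathbf S$. ∎

*Proof of Theorem 4.3.* By Lemma B.1, the union $\widehat{\mathbf S}$ of all sets admissible for $\mathbf S$ is admissible. It contains $\mathbf S$.

To compute it, start from $\mathbf T=\mathbf X$ and repeatedly delete a treatment $X\in\mathbf T_i$ that witnesses a violation of (A2). While $\mathbf T\supseteq\widehat{\mathbf S}$, condition (A1) holds and $\mathbf R_i(\mathbf T)\subseteq\mathbf R_i(\widehat{\mathbf S})$. A deleted treatment cannot lie in $\widehat{\mathbf S}$, since it would witness the same violation there. So the procedure stops at $\widehat{\mathbf S}$.

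Next we claim that

$$\mathbf T\text{ admissible for }\mathbf S\quad\Longrightarrow\quad\widehat{\mathbf T}=\widehat{\mathbf S}.\tag{2}$$

Transitivity gives $\widehat{\mathbf T}\subseteq\widehat{\mathbf S}$. By Lemma B.1, $\widehat{\mathbf S}=\mathbf T\cup\widehat{\mathbf S}$ is admissible for $\mathbf T$, which gives the reverse inclusion.

By (2), every $\mathbf Q\in\mathbb T$ satisfies $\widehat{\mathbf Q}=\mathbf Q$, and $\widehat{\mathbf S}$ is the only member of $\mathbb T$ admissible for $\mathbf S$. Theorem 3.4 now yields the formula for $\rho(\mathbb T)$.

A search space that contains a set equivalent to each member of $\mathbb T$ has price at most $\rho(\mathbb T)$. Conversely, let $\mathcal S$ have finite price and let $\mathbf Q\in\mathbb T$. Some $\mathbf T\in\mathcal S$ is admissible for $\mathbf Q$. Then $\mathbf T\subseteq\widehat{\mathbf Q}=\mathbf Q$, so $\mathbf R_i(\mathbf Q)\subseteq\mathbf R_i(\mathbf T)$. Condition (A1) gives the reverse inclusion. Thus $\mathbf T$ and $\mathbf Q$ are equivalent. ∎

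*Proof of Proposition 4.4.* Let $\mathbf T$ be the border and $\mathbf M$ the set defining it. Members of $\mathbf S$ have no incoming edges in the modified graph, so they never enter $\mathbf M$. Since $\mathbf R_i(\mathbf T)\subseteq\mathbf M$, condition (A1) holds.

Suppose $U$ has a child in $\mathbf M$ and reaches $X\in\mathbf T_i$ avoiding $\mathbf S$. The path survives in the modified graph. Its first endogenous vertex lies in $\mathbf M$, and hence so does $X$. This contradicts $X\in\mathbf T$, so (A2) holds.

The family of borders therefore has finite price, and Theorem 4.3 applies. In a plain graph, $\mathbb T=\{\mathbf X\}$ and the only border is the set of treatment parents of the targets, which is equivalent to $\mathbf X$. ∎

## C The Worst Case

The main step is to show that conditioning on one event barely increases the probability of avoiding others.

Fix $m\ge3$ and $L\ge1$, and put $\ell=\ln m$ and $\varepsilon=1/\ell$. For $\theta\ge1/m$, a *$\theta$-system* is a system of $m$ events, each of probability at most $\theta$, in which every variable is read by at most $L$ events. We discard values of probability zero. Let $\xi_{(i)}$ denote the variables read by $B_i$, and let $A_J$ be the event that no $B_j$ with $j\in J$ occurs. Define

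$$d_i=\sum_{j\ne i}P\big(B_j\cap\{P(B_j\mid\xi_{(i)})>8\theta\}\big).$$

This is the total mass of the parts of other events that $\xi_{(i)}$ makes unusually likely.

### C.1 Conditioning on One Event

**Lemma C.1.** *Every $\theta$-system satisfies $\sum_id_i\le m\theta L\ell$.*

*Proof.* Fix $j$ with $p_j=P(B_j)>0$. Let $Q=P(\cdot\mid B_j)$, and put $r=P(B_j\mid\xi_{(i)})/p_j$. The function $r\ln r-r+1$ is nonnegative, and it is at least $r$ when $r>8$. So the contribution of $j$ to $d_i$ is at most

$$p_j\,\mathbb E[r\mathbf 1_{r>8}]\le p_j\,\mathbb E[r\ln r]=p_j\,\mathrm{KL}(Q_{(i)}\|P_{(i)}),$$

where the subscript denotes the marginal on $\xi_{(i)}$.

We now use Shearer's inequality (Chung et al., 1986), as Gavinsky et al. (2015) do. Order the variables. By the chain rule and convexity, $\mathrm{KL}(Q_{(i)}\|P_{(i)})$ is at most the sum of the chain-rule terms of $\mathrm{KL}(Q\|P)$ for the variables in $\xi_{(i)}$. Each term is used by at most $L$ indices $i$. Hence $j$ contributes at most $Lp_j\ln(1/p_j)\le L\theta\ell$ in total. ∎

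Call a pair $(\theta,\delta)$ *valid* if every $\theta$-system satisfies

$$P(B_i\cap A_J)\le\theta\big[(1+\varepsilon)(P(A_J)+d_i)+\delta\big]\tag{3}$$

for all $i$ and all $J\subseteq[m]\setminus\{i\}$. The pair $(\theta,1)$ is always valid. The next lemma reduces the error $\delta$.

**Lemma C.2.** *Let $\theta\ge1/m$ and $\delta\ge\beta\ge10^6\ell^4Lm\theta^2$. If $(8\theta,\delta)$ is valid, then so is $(\theta,\sqrt{\beta\delta})$.*

*Proof.* Note that $\beta\ge10^6\ell L\theta\ge10^6/m$. Fix a $\theta$-system, $i$ and $J$, and write $y=(y_1,\dots,y_n)=\xi_{(i)}$. Put

$$B'_j=B_j\cap\{P(B_j\mid y)\le8\theta\}\quad(j\in J),\qquad B'_j=\varnothing\quad(j\notin J).$$

The event $B'_j$ reads only variables of $B_j$. Let $Z$ be the set of $j$ for which $B'_j$ occurs, and let $h=P(Z=\varnothing\mid y)$. Then

$$P(B_i\cap A_J)\le\mathbb E[\mathbf 1_{B_i}h],\qquad\mathbb Eh\le P(A_J)+d_i.\tag{4}$$

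We show that $h$ is very unlikely to exceed its mean by much.

**Step 1: applying the hypothesis given $y$.** For each fixed $y$, the events $B'_j$ form an $8\theta$-system in the remaining variables. Let $d_j(y)$ be its associated numbers. By Lemma C.1, they sum to at most $8m\theta L\ell$.

Let $j\in W\subseteq[m]$ with $|W|\le L$. We have $P(Z\subseteq W\mid y)\le h+8L\theta$. Applying (3) to $j$ and $[m]\setminus W$ gives

$$P(j\in Z\subseteq W\mid y)\le8\theta\big[2(h+8L\theta+d_j(y))+\delta\big]\le16\theta\,(h+d_j(y)+\delta).$$

The same probability is also at most $8\theta$. Define

$$t_j(y)=\min\{1,\ \lceil m(h+d_j(y)+\delta)\rceil/m\}\in\{1/m,2/m,\dots,1\}.$$

Then $P(j\in Z\subseteq W\mid y)\le16\theta t_j(y)$ and $\sum_jt_j(y)\le m(h+2\delta)$. Let $\omega=\min_{j\in Z}t_j(y)$, with $\omega=1$ if $Z=\varnothing$. For nonempty $Z$ we have $1/\omega\le\sum_{j\in Z}1/t_j$ and $\omega|Z|\le\sum_{j\in Z}t_j$. Therefore

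$$\mathbb E[\omega^{-1}\mathbf 1\{\varnothing\ne Z\subseteq W\}\mid y]\le16L\theta,\tag{5}$$

$$\mathbb E[\,\omega|Z|\mid y\,]\le8m\theta(h+2\delta).\tag{6}$$

**Step 2: the conditional variance.** We bound the variation of conditional probabilities by an entropy, as in Neyman (2013), here with weights. Let $\mathcal F_v=\sigma(y_1,\dots,y_v)$ and $h_v=\mathbb E[h\mid\mathcal F_v]$. For each pair $z=(I,t)$ with $\varnothing\ne I\subseteq[m]$ and $t\in\{1/m,\dots,1\}$, define the martingale

$$c_z^v=P(Z=I,\ \omega=t\mid\mathcal F_v).$$

Let $W_v$ be the set of indices whose events read $y_v$. The event $\{Z\subseteq W_v\}$ does not depend on $y_v$. By independence, its conditional probability does not change at step $v$, so

$$h_v-h_{v-1}=-\sum_{z=(I,t):\ I\subseteq W_v}(c_z^v-c_z^{v-1}).$$

In particular $|h_v-h_{v-1}|\le8L\theta$. The Cauchy–Schwarz inequality and (5) give, with $0/0=0$,

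$$(h_v-h_{v-1})^2\le32L\theta\sum_{z=(I,t)}t\,\frac{(c_z^v-c_z^{v-1})^2}{c_z^v+c_z^{v-1}}.\tag{7}$$

Let $\varphi(c)=c\ln(1/c)$. Since $\varphi''(c)=-1/c$, for $c>0$ and $c'\ge0$ we have

$$\varphi(c')\le\varphi(c)+\varphi'(c)(c'-c)-\frac{(c'-c)^2}{2(c+c')}.$$

A nonnegative martingale stays at zero once it gets there, and $\varphi\ge0$ on $[0,1]$. Taking conditional expectations and telescoping therefore yields

$$\mathbb E\Big[\sum_{u>v}\frac{(c_z^u-c_z^{u-1})^2}{c_z^u+c_z^{u-1}}\ \Big|\ \mathcal F_v\Big]\le2\varphi(c_z^v).\tag{8}$$

For every $\nu>0$ we have $\varphi(c)\le c\ln(1/\nu)+\nu$. Take $\nu=m^{-3|I|}$, whose sum over all $z$ is at most $m\sum_{k\ge1}m^{-2k}\le2/m$. With (6), this gives

$$\sum_zt\,\varphi(c_z^v)\le3\ell\,\mathbb E[\,\omega|Z|\mid\mathcal F_v]+2/m\le50\,\ell m\theta\,(h_v+\delta).$$

Combining this with (7) and (8), we obtain

$$\mathbb E[(h-h_v)^2\mid\mathcal F_v]\le\kappa(h_v+\delta),\qquad\kappa:=3200\,\ell Lm\theta^2\le\frac{\beta}{288\,\ell^3}.\tag{9}$$

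**Step 3: the tail.** We use the stopping-time argument of the John–Nirenberg inequality (see Garsia, 1973). Put

$$\delta'=\sqrt{\beta\delta},\qquad\gamma=\varepsilon h_0+\delta'/2,\qquad w=\sqrt{\kappa(h_0+\gamma+\delta)}.$$

Since $\beta\le\delta'\le2\gamma$, we have $h_0+\gamma\le2\ell\gamma\le4\ell\gamma^2/\beta$ and $\delta\le4\gamma^2/\beta$. Hence $w\le\gamma/(6\ell)$. Also $w\ge\sqrt{\kappa\delta}\ge8L\theta$, so no increment of $(h_v)$ exceeds $w$.

Let $v_0=0$. Let $v_{k+1}$ be the first $v>v_k$ with $h_v\ge h_{v_k}+2w$, or $\infty$ if there is none. Put $N=\lfloor2\ell\rfloor$. If $k<N$ and $v_k<\infty$, then $h_{v_k}\le h_0+3kw\le h_0+\gamma$. By (9) and Kolmogorov's maximal inequality for martingales, $v_{k+1}$ is then finite with conditional probability at most $1/4$. If $v_N=\infty$, then $h\le h_0+3Nw\le h_0+\gamma$. Thus

$$P(h>h_0+\gamma)\le4^{-N}\le4/m^2\le\theta\delta'/2.$$

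Since $h\le1$, it follows that

$$\mathbb E[\mathbf 1_{B_i}h]\le\theta(h_0+\gamma)+\theta\delta'/2=\theta\big[(1+\varepsilon)h_0+\delta'\big].$$

Together with (4), this proves the lemma. ∎

### C.2 The Threshold and the Price

*Proof of Theorem 4.5.* Take a cover and let $p=\max_iP(B_i)$, so that $p\ge1/m$. We must show that $mp\ge\ln(m/L)-13\ln\ell-19$. Put $\beta=10^6\ell^{12}L/m$. The claim is immediate if $p>\ell/m$ or $\beta>1$, so assume neither holds.

Let $r=\lceil\log_2\ell\rceil$. For $0\le k\le r$, put $\theta_k=8^{r-k}p$ and $\delta_k=\beta^{1-2^{-k}}$. The pair $(\theta_0,\delta_0)$ is valid because $\delta_0=1$. For $k\ge1$ we have $\theta_k\le\ell^4/m$, so Lemma C.2 carries validity from $(\theta_{k-1},\delta_{k-1})$ to $(\theta_k,\delta_k)$. Since $\beta\ge1/m$, we have $\delta_r\le\beta m^{1/\ell}=e\beta$. Hence $(p,e\beta)$ is valid.

Let $q=1-(1+3\varepsilon)p$. Choose $J\subseteq[m]$ to maximize $P(A_J)\,q^{-|J|}$, and write $a=P(A_J)$ and $b_i=P(B_i\cap A_J)$. Comparing $J$ with $\varnothing$ and with $J\cup\{i\}$ gives

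$$a\ge q^m\ge e^{-mp-4},\qquad b_i\ge(1+3\varepsilon)pa\quad(i\notin J).\tag{10}$$

The bound on $q^m$ uses $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$, together with $mp\le\ell$ and $m\ge10^6\ell^{12}$.

Suppose that $a>e\ell\beta$. Then $e\beta<\varepsilon a$, and (3) gives

$$b_i\le(1+2\varepsilon)pa+2pd_i\qquad(i\notin J).$$

Comparing with (10) shows that $a\le2\ell d_i$, and hence $b_i\le8\ell pd_i$. The events outside $J$ cover $A_J$. By Lemma C.1,

$$a\le\sum_{i\notin J}b_i\le8\ell p\cdot mpL\ell\le8\ell^4L/m<\beta,$$

which is a contradiction.

Therefore $e^{-mp-4}\le a\le e\cdot10^6\ell^{13}L/m$. Taking logarithms and using $5+\ln10^6<19$ finishes the proof. ∎

*Proof of Corollary 4.6.* In the graphs considered, every conflict hyperedge has at most $L$ elements. A search space of finite price has an admissible member for every $\mathbf S$. So Theorems 3.4 and 4.5 give the upper bound.

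For the lower bound, let $n=m-L+1$. Take independent treatments $X_1,\dots,X_n$, where $X_k$ is a parent of $Y_k$ and of the last $L-1$ targets. This graph is plain, and each exogenous variable is an ancestor of at most $L$ targets. Put

$$p=\frac1n\ln\frac m{L-1}\in[1/m,\,1].$$

Let the variable of the $k$th hyperedge contain a coin with success probability $p$, and let $B_k$ say that this coin succeeds. Let the first variable also contain an independent uniform choice of one of the last $L-1$ indices. For such an index $j$, let $B_j$ say that all coins fail and $j$ is chosen. These events form a cover, and

$$P(B_j)=\frac{(1-p)^n}{L-1}\le\frac1m\le p .$$

By Corollary 4.1, MOBO has finite price at least $(m-L+1)/\ln\frac m{L-1}$. In the stated range, this is $(1+o(1))\,m/\ln(m/L)$. ∎
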